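\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptrans}{\mathsf{P}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bts}{\boldsymbol{\theta}^{\star}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

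\title{Freezing the Policy at Its Limit:\\
A Short Finite-Time Analysis of Implicit Q-Learning and SARSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Laber proved mean-square error bounds for projected linear Q-learning, SARSA and their implicit variants, under constant and decreasing step-sizes. We derive all of these bounds from one inequality, with a self-contained proof of about two pages. The proof solves a scalar Poisson equation for a single Markov chain, the one generated by the limiting behavioral policy. Following the current policy instead costs a term quadratic in the error, whose coefficient is exactly the margin reserved in the usual SARSA assumption. No look-back window, comparison of trajectories, or perturbation theory of Markov chains is needed. The step-size ranges and contraction factors are unchanged, the mixing-time factors disappear from the remainders, and only the limiting policy has to be ergodic. A separate example shows that the SARSA statements depend on how total variation is normalized.
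\end{abstract}

\section{Introduction}
Q-learning and SARSA estimate action values from one trajectory of a Markov decision process, and both are sensitive to the step-size. Kim and Laber \citep{KL} introduced implicit versions that damp each step by a feature-dependent factor. Their main theoretical result, stated as Theorems 4.3, 4.4, 4.9 and 4.10 of \citep{KL}, bounds the mean-square error of the projected algorithms by a contracting initial error plus a remainder governed by the step-size. The proof rests on sixteen lemmas, eight of them quoted from earlier work. Its hardest part concerns SARSA, where the policy generating the data moves with the iterate. We show that the mixing and the stationary distribution of this moving policy never have to be studied.

\subsection{Related Works}
\paragraph{Look-Back Arguments.}
Bhandari, Russo and Singal \citep{BRS} control Markovian bias by replacing the iterate with its value one mixing time earlier. Mitra \citep{Mitra} gives a simple inductive analysis for a fixed chain without projection. For SARSA, Zou, Xu and Liang \citep{ZXL} add two ingredients: an auxiliary chain for each look-back window, to be compared with the true trajectory, and a perturbation bound for stationary distributions \citep{Mitrophanov}. This is the route taken in \citep{KL}. The stability assumptions for both algorithms go back to Melo, Meyn and Ribeiro \citep{MMR}.

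\paragraph{Poisson Equations.}
Correcting a Lyapunov function by a solution of the Poisson equation is classical \citep{BMP,KY}, and the Poisson equation is known to remove mixing-time logarithms \citep{HM}. For a fixed chain, the argument closest to ours is that of Liu, Xie and Zhang \citep{LXZ}, whose corrected and shifted potential satisfies a drift inequality after a burn-in. For Q-learning, our proof is a pared-down form of that method. For a chain driven by the iterate, the closest work is that of Li and Wai \citep{LW}. They solve a Poisson equation for every kernel, and assume that both the solution and the stationary distribution are Lipschitz in the parameter of the kernel. Applying this approach to SARSA requires proving those two properties, a task treated in its own right in \citep{Care}. Our proof uses neither.

\paragraph{Comparison with the Equilibrium.}
For conditionally independent samples, Drusvyatskiy and Xiao \citep{DX} treat an algorithm with decision-dependent data as a biased algorithm for the static problem at equilibrium. Evaluating one kernel against the Poisson solution of another underlies Schweitzer's perturbation formula \citep{Schweitzer} and the performance difference lemma \citep{KaLa}. Our key step combines these two ideas within a single transition of the algorithm.

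\subsection{Contributions}
\noindent The simplification has three parts.
\begin{itemize}
\item \textbf{One Markov chain:} We use the Poisson equation only at the limiting policy. The time-varying policy of SARSA is then handled by bounding one finite sum over actions (Lemma~\ref{lem:key}). This replaces both the auxiliary chains and the perturbation estimates.
\item \textbf{One recursion:} We shift the correction so that it is nonnegative. A decrease of the step-size then has a favorable sign, and one recursion holds from the first iteration over the whole step-size range. There is no summation by parts and there are no weighted sums to estimate.
\item \textbf{One theorem:} Theorem~\ref{thm:main} covers both algorithms, both update types and both schedules. It gives the four theorems of \citep{KL} with smaller remainders (Corollary~\ref{cor:KL}). Remark~\ref{rem:tv} explains the convention for total variation that the SARSA statements require.
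\end{itemize}

\section{Background}
\paragraph{Markov Decision Processes.}
The state space is $\cS$, the action space $\A$ is finite, the transition kernel is $\Ptrans$, and the discount factor is $\gamma\in(0,1)$. We write $x=(\bs,a)$ for a state-action pair. Rewards satisfy $R(x)\in[0,b]$, and features $\bp(x)\in\mathbb{R}^M$ satisfy $\|\bp(x)\|\le1$, where $\|\cdot\|$ is the Euclidean norm.

\paragraph{Q-learning and SARSA.}
At a parameter $\bt$, a transition from $x$ to $x'=(\bs',a')$ gives the update direction
\[
f_{\bt}(x,x')=
\begin{cases}
\{R(x)+\gamma\max_{a\in\A}\bp(\bs',a)^\top\bt-\bp(x)^\top\bt\}\,\bp(x)&\text{for Q-learning},\\[2pt]
\{R(x)+\gamma\bp(x')^\top\bt-\bp(x)^\top\bt\}\,\bp(x)&\text{for SARSA}.
\end{cases}
\]
Let $X_t=(\bS_t,A_t)$ be the data, $\F_t=\sigma(X_0,\dots,X_t)$ the history, and $\bt_t$ the iterate, which is $\F_t$-measurable. The law of $X_0$ is arbitrary. Given $\F_t$, the agent draws
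\[
\bS_{t+1}\sim\Ptrans(\cdot\mid X_t),\qquad A_{t+1}\sim\pi_{\bt_t}(\cdot\mid\bS_{t+1}).
\]
For Q-learning, the behavioral policy $\pi_{\bt}=\pi$ does not depend on $\bt$.

\paragraph{Projection.}
Let $\Pi_r$ be the Euclidean projection onto $\B=\{\bt:\|\bt\|\le r\}$, and put $G=b+2r$. Directly from the definitions,
\begin{equation}\label{eq:f}
\|f_{\bt}(x,x')\|\le G,\qquad
\|f_{\bt}(x,x')-f_{\bt'}(x,x')\|\le2\|\bt-\bt'\|\qquad(\bt,\bt'\in\B).
\end{equation}
We fix $\bt_0\in\B$. Other starting points are covered by Remark~\ref{rem:start}.

\section{Standard and Implicit Procedures}
The standard method moves from $\bt_t$ to $\bt_t+\beta_tf_{\bt_t}(X_t,X_{t+1})$ and then projects. The implicit method of \citep{KL} evaluates the term $\bp(X_t)^\top\bt$ at the new, unprojected point. Its increment $\boldsymbol d$ therefore solves
$\{\boldsymbol I+\beta_t\bp(X_t)\bp(X_t)^\top\}\boldsymbol d=\beta_tf_{\bt_t}(X_t,X_{t+1})$.
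The right side is a multiple of $\bp(X_t)$, on which the matrix acts as the scalar $1+\beta_t\|\bp(X_t)\|^2$. All four algorithms thus take the form
\begin{equation}\label{eq:alg}
\bt_{t+1}=\Pi_r\{\bt_t+\eta_tf_{\bt_t}(X_t,X_{t+1})\},\qquad
\eta_t=\begin{cases}\beta_t&\text{(standard)},\\ \beta_t/\{1+\beta_t\|\bp(X_t)\|^2\}&\text{(implicit)}.\end{cases}
\end{equation}
The analysis uses only that
\begin{equation}\label{eq:eta}
0\le\eta_t\le\beta_t,\qquad \beta_t-\eta_t\le\beta_t^2 .
\end{equation}

\section{Non-Asymptotic Analysis}
Fix a target $\bts\in\B$, and call $\pi_\star=\pi_{\bts}$ the limiting policy. Let $(Y_k)_{k\ge0}$ be the state-action chain that always follows $\pi_\star$, and let $\E_x$ denote its expectation when $Y_0=x$. For a signed measure $\nu$, let $\|\nu\|_1=\sup_{|g|\le1}|\int g\,d\nu|$ be its total variation norm.

\begin{assumption}[Ergodicity and equilibrium]\label{as:erg}
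The state kernel $\Ptrans_\star$ induced by $\pi_\star$ has a stationary distribution $\mu$, and for some $m\ge1$ and $\rho\in(0,1)$,
\[
\sup_{\bs\in\cS}\|\Ptrans_\star^k(\bs,\cdot)-\mu\|_1\le m\rho^k\qquad(k\ge0).
\]
Moreover $\E^\mu f_{\bts}(Y_0,Y_1)=0$, where under $\E^\mu$ the pair $Y_0=(\bS,A)$ has $\bS\sim\mu$ and $A\sim\pi_\star(\cdot\mid\bS)$.
\end{assumption}

\noindent The condition $m\ge1$ is automatic when there are at least two states, as the case $k=0$ shows. The equation for $\bts$ is the one satisfied by the limit point in \citep{KL}. The next assumption restates Assumptions 4.2 and 4.8 of that paper.

\begin{assumption}[Stability]\label{as:stab}
\emph{For Q-learning}, let $A^{\bt}_{\bs}$ be a measurably chosen maximizer of $\bp(\bs,a)^\top\bt$ over $a$, and set
\[
\bSig=\E^\mu\{\bp(Y_0)\bp(Y_0)^\top\},\qquad
\bSig^*(\bt)=\E^\mu\{\bp(\bS,A^{\bt}_{\bS})\bp(\bS,A^{\bt}_{\bS})^\top\}.
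\]
There is $w_q>0$ such that $\bSig-\gamma^2\bSig^*(\bt)\succeq w_q\boldsymbol I$ for all $\bt$.

\emph{For SARSA}, $|\pi_{\bt}(a\mid\bs)-\pi_{\bt'}(a\mid\bs)|\le C\|\bt-\bt'\|$ for all $\bs,a,\bt,\bt'$. With
\[
\boldsymbol A^\star=\E^\mu\big[\bp(Y_0)\{\gamma\bp(Y_1)-\bp(Y_0)\}^\top\big],\qquad
\lambda=G|\A|\Big(2+\Big\lceil\log_\rho\frac1m\Big\rceil+\frac1{1-\rho}\Big),
\]
there is $w_s>0$ such that $\boldsymbol z^\top(\boldsymbol A^\star+C\lambda\boldsymbol I)\boldsymbol z\le-w_s\|\boldsymbol z\|^2$ for all $\boldsymbol z$.
\end{assumption}

\noindent Put $w=w_q$ and $C=0$ for Q-learning, and $w=2w_s$ for SARSA. Define the constants
\[
L=2+\frac m{1-\rho},\qquad K=(3+6L+4wL)G^2,
\]
which do not depend on the step-sizes.

\begin{theorem}[Finite-time bound for all four algorithms]\label{thm:main}
Let Assumptions \ref{as:erg} and \ref{as:stab} hold. Let $\beta_t=\beta_0/(t+1)^s$ with $\beta_0>0$ and $s\in[0,1)$, and choose any $\kappa\in(0,w]$ with $\kappa\beta_0\le1$. Then the iterates \eqref{eq:alg} satisfy, for every $t\ge0$,
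\[
\E\|\bt_{t+1}-\bts\|^2\le\Big\{\prod_{i=0}^{t}(1-\kappa\beta_i)\Big\}\|\bt_0-\bts\|^2+N\beta_{t+1},
\]
where $N$ depends only on $K,\kappa,\beta_0$ and $s$. If $s=0$, one can take $N=K(1+2/\kappa)$.
\end{theorem}

\begin{corollary}[The bounds of Kim and Laber]\label{cor:KL}
Let Assumptions \ref{as:erg} and \ref{as:stab} hold. Put $\kappa=w$ for a standard method and $\kappa=w/(1+\beta_0)$ for an implicit method, and suppose that $\kappa\beta_0<1$. For a constant step-size $\beta$,
\[
\E\|\bt_{t+1}-\bts\|^2\le(1-\kappa\beta)^{t+1}\|\bt_0-\bts\|^2+
\begin{cases}\cO(\beta)&\text{(standard)},\\ \cO(\beta+\beta^2)&\text{(implicit)},\end{cases}
\]
uniformly in $t$ and $\beta$. For $\beta_t=\beta_0/(t+1)^s$ with $s\in(0,1)$, uniformly in $t$,
\[
\E\|\bt_{t+1}-\bts\|^2\le\exp\Big[-\frac{\kappa\beta_0}{1-s}\{(t+1)^{1-s}-1\}\Big]\|\bt_0-\bts\|^2+\cO(\beta_t).
\]
\end{corollary}

\begin{remark}[Comparison of the bounds]
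The step-size conditions and first terms in Corollary~\ref{cor:KL} are exactly those of \citep{KL}. With $\tau=\min\{n\ge1:m\rho^n\le\beta_t\}$, the remainders compare as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Theorem of \citep{KL}&Method&Remainder in \citep{KL}&Here\\
\midrule
4.3&standard Q-learning&$\tau\beta$&$\beta$\\
4.3&implicit Q-learning&$\tau(\beta+\beta^2)$&$\beta+\beta^2$\\
4.4&Q-learning, both types&$\tau\beta_{t-\tau}$&$\beta_t$\\
4.9&implicit SARSA&$(\tau^2+\tau+1)(\beta+\beta^2)$&$\beta+\beta^2$\\
4.10&SARSA, both types&$(\tau^2+\tau)\beta_{t-\tau}$&$\beta_t$\\
\bottomrule
\end{tabular}
\end{center}
Since $\tau\ge1$ and $\beta_t\le\beta_{t-\tau}$, each of those theorems follows. For SARSA, \citep{KL} assumes ergodicity of every $\pi_{\bt}$, whereas we need it only for $\pi_\star$. Note also that Theorem~\ref{thm:main} allows $\kappa=w/(1+\beta_0)$ for the standard methods too. Bounds of this form therefore do not, on their own, separate the two update types.
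\end{remark}

\begin{remark}[Normalization of total variation]\label{rem:tv}
The assumptions of \citep{KL} do not say whether the total variation distance is $\|\cdot\|_1$ or $\frac12\|\cdot\|_1$, although its Appendix C computes with the latter. Passing from the second convention to the first replaces $m$ by $2m$. For Q-learning this changes only implied constants, so both readings are proved here. For SARSA, $m$ also enters the hypothesis through $\lambda$. We prove the statements verbatim for $\|\cdot\|_1$, and hence for $\frac12\|\cdot\|_1$ with $2m$ in place of $m$ in $\lambda$. Some such adjustment is necessary. Without it, Proposition~\ref{prop:ex} gives two solutions of the equilibrium equation that both satisfy the assumptions, and the iterates cannot approach both.
\end{remark}

\section{Conclusion}
The finite-time bounds for projected Q-learning and SARSA, standard or implicit, follow from one corrected Lyapunov function built from one Markov chain. Both the correction and the change of policy vanish at $\bts$, so their interaction is quadratic in the error and is absorbed by the drift. The same observation may shorten the analysis of other algorithms whose sampling kernel depends weakly on the iterate.

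\appendix
\section{Proofs of the Finite-Time Bounds}
\subsection{Preliminary Lemmas}
For $\bt\in\B$, write $\bD=\bt-\bts$ and define
\[
h_{\bt}(x,x')=\bD^\top f_{\bt}(x,x'),\qquad \bar h(\bt)=\E^\mu h_{\bt}(Y_0,Y_1).
\]
The average is taken under $\pi_\star$ whatever the value of $\bt$. By \eqref{eq:f} and $\|\bD\|\le2r\le G$,
\begin{equation}\label{eq:h}
\|h_{\bt}\|_\infty\le G\|\bD\|\le G^2,\qquad \|h_{\bt}-h_{\bt'}\|_\infty\le3G\|\bt-\bt'\|.
\end{equation}
For Q-learning, the first lemma is the drift inequality underlying \citep{MMR}. For SARSA it is immediate, because the policy is frozen.

\begin{lemma}[Drift under the limiting policy]\label{lem:drift}
For all $\bt\in\B$, $\ \bar h(\bt)+C\lambda\|\bD\|^2\le-\frac w2\|\bD\|^2$.
\end{lemma}
\begin{proof}
The equilibrium equation gives $\bar h(\bt)=\bD^\top\E^\mu(f_{\bt}-f_{\bts})(Y_0,Y_1)$. For SARSA this equals $\bD^\top\boldsymbol A^\star\bD$, and the claim is Assumption~\ref{as:stab}.

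For Q-learning it equals $\E^\mu\{Z(\gamma D-Z)\}$, where $Z=\bp(Y_0)^\top\bD$, the state $\bS'$ of $Y_1$ has law $\mu$, and
\[
D=\max_a\bp(\bS',a)^\top\bt-\max_a\bp(\bS',a)^\top\bts
=\int_0^1\bp\big(\bS',A_{\bS'}^{\bts+y\bD}\big)^\top\bD\,dy .
\]
The integral formula holds because a maximum of finitely many affine functions of $y$ has, except at finitely many points, the slope of any maximizer. By $\gamma DZ\le\frac12(\gamma^2D^2+Z^2)$ and Jensen's inequality,
\[
\bar h(\bt)\le\frac12\E^\mu(\gamma^2D^2-Z^2)
\le\frac12\int_0^1\bD^\top\{\gamma^2\bSig^*(\bts+y\bD)-\bSig\}\bD\,dy\le-\frac{w_q}2\|\bD\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Drift along the trajectory]\label{lem:key}
There are functions $u_{\bt}:\cS\times\A\to\mathbb{R}$, indexed by $\bt\in\B$, such that
\begin{equation}\label{eq:u}
\|u_{\bt}\|_\infty\le LG^2,\qquad\|u_{\bt}-u_{\bt'}\|_\infty\le3LG\|\bt-\bt'\|,
\end{equation}
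and, for every $t\ge0$,
\begin{equation}\label{eq:key}
\E\{h_{\bt_t}(X_t,X_{t+1})+u_{\bt_t}(X_{t+1})\mid\F_t\}\le u_{\bt_t}(X_t)-\frac w2\|\bt_t-\bts\|^2.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: the limiting policy.} For bounded $\psi$, let
\[
T_k\psi(x)=\E_x\psi(Y_k,Y_{k+1})-\E^\mu\psi(Y_0,Y_1).
\]
Clearly $\|T_0\psi\|_\infty\le2\|\psi\|_\infty$. For $k\ge1$, the state of $Y_k$ has law $\Ptrans(\cdot\mid x)\Ptrans_\star^{k-1}$. Given that state, the rest of $(Y_k,Y_{k+1})$ is generated just as it is in stationarity. Assumption~\ref{as:erg} therefore gives
\begin{equation}\label{eq:mix}
\|T_k\psi\|_\infty\le m\rho^{k-1}\|\psi\|_\infty\qquad(k\ge1).
\end{equation}
So the linear map $\sum_{k\ge0}T_k$ has norm at most $L$. Define $u_{\bt}=\sum_{k\ge0}T_kh_{\bt}$. Then \eqref{eq:u} follows from \eqref{eq:h}. The Markov property gives $\E_x\{T_k\psi(Y_1)\}=T_{k+1}\psi(x)$, and summing over $k$ yields the Poisson equation
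\begin{equation}\label{eq:poisson}
\E_x\{h_{\bt}(x,Y_1)+u_{\bt}(Y_1)\}=u_{\bt}(x)+\bar h(\bt).
\end{equation}
For Q-learning the data follow $\pi_\star$, so \eqref{eq:poisson} and Lemma~\ref{lem:drift} already prove \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: the current policy.} For SARSA, condition on $\F_t$ and write $\bt=\bt_t$ and $x=X_t$. Let $n=\lceil\log_\rho(1/m)\rceil\ge0$, so that $m\rho^n\le1$. Undoing the centering of the first $n+1$ terms of $u_{\bt}$, set
\begin{align*}
H(x')&=h_{\bt}(x,x')+u_{\bt}(x')+(n+1)\bar h(\bt)\\
&=h_{\bt}(x,x')+\sum_{k=0}^n\E_{x'}h_{\bt}(Y_k,Y_{k+1})+\sum_{k>n}T_kh_{\bt}(x').
\end{align*}
By \eqref{eq:h} and \eqref{eq:mix},
\[
\|H\|_\infty\le\Big(n+2+\frac1{1-\rho}\Big)G\|\bD\|=\frac{\lambda\|\bD\|}{|\A|}.
\]
The left sides of \eqref{eq:key} and \eqref{eq:poisson} average the same function and differ only in the law of the next action. Adding a constant to that function does not change their difference, which therefore equals
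\[
\int\sum_{a'\in\A}\{\pi_{\bt}(a'\mid\bs')-\pi_\star(a'\mid\bs')\}H(\bs',a')\,\Ptrans(d\bs'\mid x)
\le|\A|\,C\|\bD\|\,\|H\|_\infty\le C\lambda\|\bD\|^2 .
\]
Adding this to \eqref{eq:poisson} and applying Lemma~\ref{lem:drift} proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\noindent\textbf{Step 1: the recursion.} Write $\bD_t=\bt_t-\bts$. The projection is nonexpansive and fixes $\bts$ and $\bt_t$. Hence \eqref{eq:f}, \eqref{eq:eta} and \eqref{eq:h} give $\|\bt_{t+1}-\bt_t\|\le G\beta_t$ and
\begin{align*}
\|\bD_{t+1}\|^2&\le\|\bD_t\|^2+2\eta_th_{\bt_t}(X_t,X_{t+1})+G^2\eta_t^2\\
&\le\|\bD_t\|^2+2\beta_th_{\bt_t}(X_t,X_{t+1})+3G^2\beta_t^2.
\end{align*}
By \eqref{eq:u}, we also have
\[
2\beta_tu_{\bt_{t+1}}(X_{t+1})\le2\beta_tu_{\bt_t}(X_{t+1})+6LG^2\beta_t^2.
\]
Put $e_t=\E\|\bD_t\|^2$ and $v_t=\E u_{\bt_t}(X_t)+LG^2$, so that $0\le v_t\le2LG^2$. Add the last two displays, take expectations and apply \eqref{eq:key} to obtain
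\[
e_{t+1}+2\beta_tv_{t+1}\le(1-w\beta_t)e_t+2\beta_tv_t+(3+6L)G^2\beta_t^2.
\]
Let $W_t=e_t+2\beta_tv_t$. The left side is at least $W_{t+1}$, because $v_{t+1}\ge0$ and $\beta_{t+1}\le\beta_t$. On the right side we use $\kappa\le w$ and $2\kappa v_t\le4wLG^2$. This gives
\begin{equation}\label{eq:rec}
W_{t+1}\le(1-\kappa\beta_t)W_t+K\beta_t^2 .
\end{equation}

\noindent\textbf{Step 2: induction.} We finish with the usual induction for such recursions (cf.\ \citep{Chung}). Let $z_t=W_t-e_0\prod_{i<t}(1-\kappa\beta_i)$. Since $e_t\le W_t$, it suffices to show that $z_t\le N\beta_t$ for all $t$. The sequence $z_t$ also satisfies \eqref{eq:rec}, and $z_0=2\beta_0v_0\le K\beta_0$.

Set
\[
t_0=\Big\lceil\Big(\frac{2s}{\kappa\beta_0}\Big)^{1/(1-s)}\Big\rceil,\qquad
N=K\Big\{(1+t_0\beta_0)(1+t_0)^s+\frac2\kappa\Big\}.
\]
If $s=0$, then $t_0=0$ and $N=K(1+2/\kappa)$. For $t\le t_0$, the recursion and $0\le1-\kappa\beta_i\le1$ give $z_t\le K\beta_0(1+t_0\beta_0)\le N\beta_t$. For $t\ge t_0$, we have $\beta_t-\beta_{t+1}\le s\beta_t/(t+1)\le\kappa\beta_t^2/2$. Since $K\le N\kappa/2$, the bound $z_t\le N\beta_t$ then implies
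\[
z_{t+1}\le(1-\kappa\beta_t)N\beta_t+K\beta_t^2\le N\Big(\beta_t-\frac\kappa2\beta_t^2\Big)\le N\beta_{t+1}.
\]
This closes the induction.\qed

\begin{remark}[Starting outside the ball]\label{rem:start}
If $\bt_0\notin\B$, then \eqref{eq:rec} still holds for $t\ge1$. Also $\|\bD_1\|\le2r$ and $\|\bD_1\|-\|\bD_0\|\le\beta_0(b+2\|\bt_0\|)$, so
\[
z_1=e_1-e_0+\kappa\beta_0e_0+2\beta_1v_1\le\beta_0\big\{(b+2\|\bt_0\|)(2r+\|\bD_0\|)+we_0+4LG^2\big\}.
\]
After adding the expression in braces to $K$, the same induction runs from $t=1$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:KL}}
Both choices of $\kappa$ are admissible in Theorem~\ref{thm:main}. For $s=0$, the remainder is $K(1+2/w)\beta$ for a standard method and $K\{1+2(1+\beta)/w\}\beta$ for an implicit method. For $s\in(0,1)$, use $1-y\le e^{-y}$ and $\sum_{i=0}^t(i+1)^{-s}\ge\{(t+1)^{1-s}-1\}/(1-s)$.\qed

\section{An Example on the Normalization of Total Variation}
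This appendix supports Remark~\ref{rem:tv} and is not used in the proofs above.

\begin{proposition}\label{prop:ex}
Replace $\|\cdot\|_1$ by $\frac12\|\cdot\|_1$ in Assumption~\ref{as:erg}, and leave the formula for $\lambda$ unchanged. Then there is a SARSA instance in which every policy $\pi_{\bt}$ obeys the mixing bound and two distinct choices of $\bts\in\B$ satisfy both assumptions.
\end{proposition}

\noindent The SARSA bounds, with our remainders or those of \citep{KL}, must fail for one of these choices. To see this, let $t\to\infty$ and then, for constant step-sizes, let $\beta\to0$.

\begin{proof}
The states are $(\sigma,j)\in\{-1,1\}\times\{0,1\}$. Take $M=1$, feature $\sigma$, reward $R\equiv b=1$, $\gamma=p=1/100$, $C=1/780$, and a small radius $r$. There are five actions.
\begin{itemize}
\item Two actions send every state to $(1,1)$. Under $\pi_\theta$, each has probability $r+C\Pi_{r/2}(\theta)$.
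\item Two actions send every state to $(-1,1)$. Each has probability $r-C\Pi_{r/2}(\theta)$.
\item The default action has probability $1-4r$. It leaves the state unchanged with probability $1-p$. Otherwise it moves $(\sigma,1)$ to $(\sigma,0)$, and moves $(\sigma,0)$ to a uniform choice of $(\pm1,0)$.
\end{itemize}

\noindent\textbf{Step 1: mixing.} Under the default action alone, the unique stationary law is uniform on $(\pm1,0)$. Starting from $(1,1)$, the mean of $\sigma$ after $k$ steps is the probability that the sign has not been redrawn, namely
\[
q_k=(1-p)^k(1+y_k),\qquad y_k=\frac{kp}{1-p},\qquad\text{with}\quad\sum_{k\ge0}q_k=\frac2p=200.
\]
The worst-case distance to stationarity in $\frac12\|\cdot\|_1$ is $\max\{(1-p)^k,q_k/2\}$. Since $(1+y)/2\le e^{y/4}$, this is at most $(1-p)^ke^{y_k/4}\le0.993^k$.

Put $\rho=149/150>0.993$, and fix $\ell$ with $2(0.993)^\ell<\rho^\ell$. Let $d_\theta(k)$ be the worst-case distance under $\pi_\theta$. As $r\to0$, the kernel and its stationary law tend to those of the default action, uniformly in $\theta$. Thus, for small $r$, we have $d_\theta(k)\le\rho^k$ for $k<\ell$ and $2d_\theta(\ell)\le\rho^\ell$. The standard inequality $d_\theta(k+\ell)\le2d_\theta(k)d_\theta(\ell)$ extends the first bound to all $k$. Hence we may take $m=1$, and
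\[
C\lambda=\frac{5(2+150)(1+2r)}{780}<0.99\qquad\text{for small }r.
\]
Let $A^\theta$ be the scalar $\boldsymbol A^\star$ computed under $\pi_\theta$. It lies in $[-1.01,-0.99]$, so Assumption~\ref{as:stab} holds for any choice of $\theta^\star$.

\medskip\noindent\textbf{Step 2: two equilibria.} Conditioning on the most recent non-default action shows that the stationary mean of $\sigma$ under $\pi_\theta$ is $c_r\Pi_{r/2}(\theta)$, where
\[
c_r=4C\sum_{k\ge0}(1-4r)^kq_k\longrightarrow\frac{800}{780}\in(1.02,1.03)\qquad(r\to0).
\]
The equilibrium equation is $c_r\Pi_{r/2}(\theta)+A^\theta\theta=0$. Its left side is continuous and vanishes at $0$. For small $r$, it is positive at $r/2$ and negative at $r$. So there is a second solution in $(r/2,r)$.

To obtain a continuous state space, append to the state a uniform $[0,1]$ coordinate that is redrawn independently at each step. All the bounds above remain valid.
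\end{proof}

\end{document}
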